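\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\W}{\mathbf W}
\newcommand{\di}{\,\mathrm d}
\newcommand{\ee}{\mathsf e}
\newcommand{\eg}{\mathsf g}
\newcommand{\Ef}{\mathcal E^{\mathrm{fwd}}}
\newcommand{\Eb}{\mathcal E^{\mathrm{bwd}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Stability of the Nonlocal Mean Field Schr\"odinger Bridge\\ with Learned Interactions on Arbitrary Horizons}
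\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mean-Field Schr\"odinger Bridge steers an interacting population between two prescribed distributions. Inoue, Kalise and Lauri\`ere accelerate its computation by learning surrogates of the nonlocal drift and cost. They bound the resulting error by the uniform surrogate error, under a small-gain condition and with prescribed endpoint values of the potentials. We prove their bound for every horizon, noise level and interaction strength, in terms of mean-square surrogate errors and with no derivative bounds on the learned system. The endpoint values can be replaced by a Poincar\'e inequality for the initial law. The proof rests on an explicit relative entropy estimate that needs only finite control energy. For a class of interactions containing their three benchmarks, we then control the distance to the set of exact solutions by the $N$-particle training loss plus $1/N$, assuming neither monotonicity nor uniqueness. Every exponent below one is attained for an open dense set of external fields. For compactly supported marginals some positive exponent is always attained, and an example shows that no exponent is universal.
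\end{abstract}

\section{Introduction}

A Schr\"odinger bridge is the cheapest way, in control energy, to steer a diffusion from a law $\rho_0$ to a law $\rho_T$ in time $T$~\cite{Leo14}. When the agents interact, their drift $f$ and running cost $F$ depend on the law of the population, and one speaks of a Mean-Field Schr\"odinger Bridge (MFSB)~\cite{BCGL}. Liu et al.~\cite{Liu} compute such bridges by training neural networks on Forward--Backward Stochastic Differential Equations (FBSDEs). With nonlocal interactions, each training step requires a sum over all pairs of particles. Inoue, Kalise and Lauri\`ere~\cite{IKL} avoid most of these sums by fitting surrogates $\tilde f(x,t)$ and $\tilde F(x,t)$.

Their main theorem~\cite[Theorem~4.7]{IKL} states that the total error in the forward and backward trajectories, potentials and controls satisfies
\begin{equation}\label{eq:old}
\Ef+\Eb\le C(\varepsilon_f^2+\varepsilon_F^2),
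\end{equation}
where $\varepsilon_f,\varepsilon_F$ are the uniform errors of the surrogates. It has three restrictions. It needs a small-gain condition, which forces the control cost to be small. It prescribes the potentials at both endpoints, although only an additive constant is free. Finally, $\varepsilon_f$ and $\varepsilon_F$ refer to the unknown exact population, whereas training measures a mean-square error on $N$ particles from the learned one. The finite-$N$ error is listed as open in~\cite{IKL}.

Our starting point is that the exact and learned bridges share both marginals, so their potentials cancel from the symmetric relative entropy. This leads to three results.
\begin{enumerate}[label=\arabic*)]
\item An entropy bound between the two path laws, with explicit constants and no smallness or regularity hypothesis (Theorem~\ref{thm:entropy}). It allows Gaussian marginals and discontinuous obstacles.
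\item The bound \eqref{eq:old} without the small-gain condition, in terms of mean-square errors (Theorem~\ref{thm:energy}). Derivative bounds are imposed on the exact system only, and a Poincar\'e inequality for $\rho_0$ can replace the endpoint values.
\item A bound on the distance to the set of exact solutions by the $N$-particle training loss, for interactions of any strength (Theorem~\ref{thm:loss}). The rate is almost linear for generic external fields and H\"older for compactly supported marginals. The H\"older exponent can be arbitrarily small (Proposition~\ref{prop:example}).
\end{enumerate}

Section~\ref{sec:problem} defines the exact and learned bridges. Section~\ref{sec:stability} contains the first two results, and Section~\ref{sec:loss} the third. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Related Work.}
Much of the stability theory of Schr\"odinger bridges concerns perturbations of the marginals~\cite{CL,CCGT}. For fixed marginals, Eckstein and Nutz~\cite[Proposition~3.12]{EN} bound the symmetric entropy of two static plans by the difference of their bounded costs. Duan, Lyu and Powell~\cite[Theorem~2.1]{DLP} prove a Hellinger bound, also for bounded costs. The cancellation in Lemma~\ref{lem:identity} is the path-space form of the computation in~\cite{EN} and of the duality argument of Lasry and Lions~\cite{LL}. Here a drift error perturbs the cost by an unbounded stochastic integral, and we also need to control trajectories, controls and potentials.

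Residual bounds are known for McKean--Vlasov FBSDEs~\cite{RSZ} and mean-field games~\cite{SW}, typically under monotonicity. Briani and Cardaliaguet~\cite{BC} introduced stable solutions as a local substitute, Berry, Ley and Silva~\cite{BLS} used them for error estimates, and Bressan and Nguyen~\cite{BN} studied generic properties of first-order games. The work closest to Section~\ref{sec:loss} is that of Bayraktar, Ding and Horikawa~\cite{BDH} on kinetic planning. They obtain equilibria from Schauder's theorem, as we do. Since uniqueness fails, they estimate the distance from a penalized solution to its own best response. We estimate the distance to an actual equilibrium. Our analyticity argument follows the differential approach of Carlier and Laborde~\cite{CL}, and the combination of a finite-dimensional reduction with a \L ojasiewicz inequality goes back to Simon~\cite{Simon}.

\paragraph{Notation.}
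We write $|\cdot|$ for the Euclidean norm and identify a law with its density when it has one. With $H$ the relative entropy, we set $J(P,\tilde P)=H(P|\tilde P)+H(\tilde P|P)$. Pinsker's inequality gives $|\E_P\varphi-\E_{\tilde P}\varphi|\le\|\varphi\|_\infty J(P,\tilde P)^{1/2}$. Constants $C$ may change from line to line.

\section{Problem Formulation and FBSDE Characterization}\label{sec:problem}

We first define a bridge for coefficients that do not depend on the population. The exact and the learned problem are both expressed through this notion.

\subsection{Bridges with Frozen Coefficients}

Fix $T,\sigma>0$ and laws $\rho_0,\rho_T$ on $\R^d$, with $\rho_T$ absolutely continuous. Let $X$ be the canonical process on $C([0,T];\R^d)$. Let $\W$ be the law of Brownian motion with diffusion coefficient $\sigma$ and initial law $\rho_0$. Let $Q$ be the law of the corresponding Brownian bridge between independent endpoints with laws $\rho_0$ and $\rho_T$, so that
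\begin{equation}\label{eq:Q}
\frac{\di Q}{\di\W}=(2\pi\sigma^2T)^{d/2}\rho_T(X_T)\exp\Big(\frac{|X_T-X_0|^2}{2\sigma^2T}\Big).
\end{equation}
A \emph{coefficient} is a Borel map $u=(f,F):\R^d\times[0,T]\to\R^d\times\R$ that is bounded on bounded sets.

\begin{definition}[Bridge]\label{def:bridge}
A \emph{bridge} for $u$ is a law $P$ equivalent to $Q$, with endpoint marginals $\rho_0,\rho_T$, under which
\begin{equation}\label{eq:fbsde}
\begin{aligned}
\di X_t&=\big(f(X_t,t)+\sigma Z_t\big)\di t+\sigma\di W_t,\\
\di Y_t&=\big(\tfrac12|Z_t|^2+F(X_t,t)\big)\di t+Z_t\cdot\di W_t .
\end{aligned}
\end{equation}
Here $W$ is a Brownian motion and $Y,Z$ are progressive in the augmented canonical filtration. We require finite energy, $\E_P\int_0^T|Z_t|^2\di t<\infty$, and that $Y_0$ and $Y_T$ be real Borel functions of $X_0$ and of $X_T$, respectively.
\end{definition}

System \eqref{eq:fbsde} is the forward FBSDE of~\cite{Liu,IKL}. It\^o's formula produces it, with $Y_t=Y(X_t,t)$ and $Z_t=\sigma\nabla Y(X_t,t)$, from a solution of
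\begin{equation}\label{eq:hjb}
\partial_tY+f\cdot\nabla Y+\tfrac{\sigma^2}{2}\big(\Delta Y+|\nabla Y|^2\big)=F .
\end{equation}
Thus $Y=\log\Psi$ for the Schr\"odinger factor $\Psi$. In~\cite{IKL} the potential is written $-\log\Psi$; we keep their FBSDE and use the sign that matches it.

\subsection{Exact and Learned Bridges}

Let the interactions $(f,F)(x,t,\mu)$ be given. A \emph{solution of the MFSB} is a law $P$, with time marginals $\rho_t$, that is a bridge for
\[
u(x,t)=(f,F)(x,t,\rho_t).
\]
This is the equilibrium notion encoded by the FBSDEs of~\cite{IKL}. We do not claim that such a law minimizes the McKean--Vlasov cost. The \emph{learned bridge} $\tilde P$ is a bridge for the surrogate $\tilde u=(\tilde f,\tilde F)$. As in~\cite{IKL}, time is continuous and the learned FBSDE is solved exactly.

\section{Stability Analysis}\label{sec:stability}

This section compares a fixed solution $P$ with a learned bridge $\tilde P$. Throughout, $f$ and $F$ are evaluated at the marginals of $P$, and
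\[
\varepsilon_f=\|f-\tilde f\|_\infty,\qquad \varepsilon_F=\|F-\tilde F\|_\infty,\qquad
\ee=\frac{f-\tilde f}{\sigma},\qquad \eg=F-\tilde F .
\]
With $\tilde\rho_t$ the marginals of $\tilde P$ and $\bar\rho_t=(\rho_t+\tilde\rho_t)/2$, the mean-square surrogate error is
\[
\delta^2=\int_0^T\!\!\int\big(|f-\tilde f|^2+|F-\tilde F|^2\big)\di\bar\rho_t\di t\ \le\ T(\varepsilon_f^2+\varepsilon_F^2).
\]

\subsection{Setup}

The entropy bound needs nothing beyond Definition~\ref{def:bridge}. The total energy compares the two systems path by path, and for it we use the framework of~\cite{IKL}.

\begin{assumption}[Consistent solutions]\label{ass:cons}
The potentials $Y,\widehat Y,\tilde Y,\tilde{\widehat Y}$ are continuous on $\R^d\times[0,T]$ and $C^1$ in $x$ for $0<t<T$, with gradients bounded on bounded sets. Put $Z=\sigma\nabla Y$, and likewise for the other three.
\begin{enumerate}[label=(\roman*)]
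\item The processes $X$ and $\tilde X$ solve \eqref{eq:fbsde} for $u$ and $\tilde u$, with $(Y,Z)$ and $(\tilde Y,\tilde Z)$ evaluated along the respective trajectories. They share their Brownian motion and initial value, have finite energy, and go from $\rho_0$ to $\rho_T$.
\item Run backward from time $T$, the processes $\widehat X$ and $\tilde{\widehat X}$ have drifts $-f+\sigma\widehat Z$ and $-\tilde f+\sigma\tilde{\widehat Z}$ and diffusion coefficient $\sigma$. They share their Brownian motion and their value at time $T$.
\item The path laws of $\widehat X$ and $\tilde{\widehat X}$ are those of $X$ and $\tilde X$. The marginals are $\rho_t=\exp(Y+\widehat Y)(\cdot,t)$ and $\tilde\rho_t=\exp(\tilde Y+\tilde{\widehat Y})(\cdot,t)$.
\end{enumerate}
\end{assumption}

The drifts are locally bounded and $\rho_T>0$. Hence the laws $P,\tilde P$ of $X,\tilde X$ are equivalent to $\W$ and to $Q$, and they are bridges.

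\begin{assumption}[Regularity of the exact system]\label{ass:reg}
On $\R^d\times(0,T)$, the function $Y$ is a classical solution of \eqref{eq:hjb}, and $\widehat Y$ is a classical solution of
\[
-\partial_t\widehat Y-f\cdot\nabla\widehat Y+\tfrac{\sigma^2}2\big(\Delta\widehat Y+|\nabla\widehat Y|^2\big)=\widehat F .
\]
In the space variable, $f$ is $L_f$-Lipschitz and $F,\widehat F$ are $L_F$-Lipschitz. Moreover $|\nabla Y|,|\nabla\widehat Y|\le C_Z$.
\end{assumption}

\begin{remark}[The backward system]
The backward FBSDE displayed in~\cite{IKL} has $\widehat F=F$, while the Fokker--Planck equation gives $\widehat F=F+\nabla\cdot f$. Assumption~\ref{ass:reg} allows either. No derivative of $f-\tilde f$ enters our bounds. Equality of path laws in (iii) is the consistency property of~\cite[Section~2.4]{IKL}; by the factorization, the drifts in (ii) are the usual time-reversed drifts.
\end{remark}

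Set $\Delta X_t=X_t-\tilde X_t$, $\Delta Y_t=Y(X_t,t)-\tilde Y(\tilde X_t,t)$ and $\Delta Z_t=Z(X_t,t)-\tilde Z(\tilde X_t,t)$. The forward energy of~\cite{IKL} is
\[
\Ef=\sup_t\E|\Delta X_t|^2+\sup_t\E|\Delta Y_t|^2+\int_0^T\E|\Delta Z_t|^2\di t ,
\]
and $\Eb$ is the same expression for the hatted quantities. Finally, let
\[
w=Y-\tilde Y,\qquad \kappa^2=\int w(x,0)^2\,\rho_0(\mathrm dx).
\]

\subsection{Results}

In the first theorem, $\ee$ and $\eg$ are evaluated at $(X_t,t)$.

\begin{theorem}[Entropy bound]\label{thm:entropy}
Any bridges $P$ and $\tilde P$ for coefficients $u$ and $\tilde u$ satisfy
\begin{equation}\label{eq:entropy}
J(P,\tilde P)\le\E_P\int_0^T\!\big(|\ee|^2+T|\ee\cdot Z_t-\eg|^2\big)\di t+\E_{\tilde P}\int_0^T\!\big(|\ee|^2+T|\ee\cdot\tilde Z_t-\eg|^2\big)\di t .
\end{equation}
In particular, if $\mathcal A=\frac12\E_P\int_0^T|Z_t|^2\di t+\frac12\E_{\tilde P}\int_0^T|\tilde Z_t|^2\di t$ is the sum of the control costs, then
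\[
J(P,\tilde P)\le\frac{2T(1+2\mathcal A)}{\sigma^2}\,\varepsilon_f^2+4T^2\varepsilon_F^2 .
\]
\end{theorem}

Inequality \eqref{eq:entropy} is sharp up to a factor of two. Indeed, take $u=0$, $\rho_T=\rho_0*\mathcal N(0,\sigma^2TI)$ and $\tilde u=(\tilde f(t),0)$ with $\int_0^T\tilde f\di t=0$. Both controls vanish, and $J$ is half of the right-hand side.

\begin{theorem}[Total energy bound on every horizon]\label{thm:energy}
Let Assumptions~\ref{ass:cons} and~\ref{ass:reg} hold. There is a constant $C$, depending only on $T,\sigma,L_f,L_F,C_Z$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The four terms of $\Ef+\Eb$ that involve trajectories and controls are at most $C\delta^2$.
\item If $\varepsilon_f<\infty$, then $\Ef+\Eb\le C(1+\varepsilon_f^2)\,\delta^2+C\kappa^2$.
\item Suppose that $\varepsilon_f,\delta<\infty$ and that $\Var_{\rho_0}\varphi\le C_P\int|\nabla\varphi|^2\di\rho_0$ for all bounded Lipschitz $\varphi$. Then $w(\cdot,0)\in L^2(\rho_0)$. If the free constant in $(\tilde Y+c,\tilde{\widehat Y}-c)$ is fixed by $\int w(\cdot,0)\di\rho_0=0$, then
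\[
\Ef+\Eb\le C(1+C_P)(1+\varepsilon_f^2)\,\delta^2 .
\]
\end{enumerate}
\end{theorem}

The entropy identity bounds the field $Z-\tilde Z$ directly, without reference to $\Delta X$ or $\Delta Y$. This breaks the loop that the small-gain condition was used to close. Parabolic smoothing of the exact potential then transfers the bound to the trajectories and controls. The potentials are handled last, by using the common marginals a second time with a nonlinear function of $w$.

\begin{remark}[Removal of the small-gain condition]
The condition $b_Y<1$ of~\cite{IKL} forces $4\sigma^2C_Z^2T<1$, hence a control cost below $1/8$. Their remaining hypotheses give $\kappa=0$, so (b) yields \eqref{eq:old} for all parameters when $\varepsilon_f\le1$. For $\varepsilon_f>1$, \eqref{eq:old} is elementary under those hypotheses. All controls are then bounded, so Gr\"onwall's lemma gives $|\Delta X_t|\le C(1+\varepsilon_f)$, and \eqref{eq:fbsde} gives $\E|\Delta Y_t|^2\le C(1+\varepsilon_f^2+\varepsilon_F^2)$. Their backward system is treated in the same way. Hence the small-gain condition can be deleted from~\cite[Theorem~4.7]{IKL}, with a different constant.
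\end{remark}

\begin{remark}[Endpoint values]
The normalization in~\cite{IKL} requires $Y(\cdot,T)=0$ and $|Y(\cdot,0)|=|\log\rho_0|$. If $F$ and $Z$ are bounded, the first requirement and \eqref{eq:fbsde} make $Y(\cdot,0)$ bounded. This contradicts the second, since $\rho_0$ is a positive integrable density on $\R^d$. Part (c) has no such obstruction.

Some dependence on the spread of $\rho_0$ is necessary in (c). Let $\log\rho_0$ be smooth and Lipschitz, and take $\rho_T=\rho_0*\mathcal N(0,\sigma^2TI)$, $u=0$ and $\tilde u=(v,0)$ with $v\in\R^d$. Both assumptions hold with $Y=0$ and $\tilde Y=\sigma^{-2}(\frac12|v|^2t-v\cdot x)+c$. Here $\delta^2=T|v|^2$, while $\kappa^2\ge\sigma^{-4}\Var_{\rho_0}(v\cdot x)$ for every $c$.
\end{remark}

\section{Error Bounds from the Training Loss}\label{sec:loss}

The error $\delta$ still involves the exact population. We now replace it by the loss that is minimized in training.

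\subsection{Setup}

Let $\B$ be the Banach space of bounded Borel coefficients with the supremum norm.

\begin{assumption}[Marginals and interactions]\label{ass:int}
The laws $\rho_0,\rho_T$ integrate $e^{\lambda|x|}$ for every $\lambda>0$, and $\rho_T$ has a bounded density. The interactions have the form
\[
(f,F)(x,t,\mu)=u_0(x,t)+\Phi\Big(x,t,\int k(x,y)\,\mu(\mathrm dy)\Big),
\]
with an external field $u_0\in\B$. The kernel $k$ is Borel, takes values in a compact convex set $K\subset\R^n$, and is Lipschitz in $y$ uniformly in $x$. The map $\Phi$ is Borel and real for real arguments. In its last variable it is holomorphic on a fixed complex neighborhood of $K$, where it is bounded uniformly in $(x,t)$.
\end{assumption}

\begin{remark}[Benchmarks]
All three experiments of~\cite{IKL} satisfy Assumption~\ref{ass:int}. Their marginals are Gaussians or Gaussian mixtures. In the navigation tasks $\Phi$ is linear, and $u_0$ contains the obstacles and the base drift. For the normalized bounded-confidence drift, take $k(x,y)=e^{-|x-y|^2/2\sigma_{\mathrm{int}}^2}(y-x,1)$ and let the drift component of $\Phi$ be a multiple of $z_1/(z_2+\varepsilon)$.
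\end{remark}

Under Assumption~\ref{ass:int}, each $u\in\B$ has a unique bridge $P^u$ (Lemma~\ref{lem:exist}). Given a surrogate $\tilde u$, let $X^1,\dots,X^N$ be independent with law $P^{\tilde u}$ and empirical marginals $\rho^N_t$. The continuous-time version of the interaction loss of~\cite{IKL} is
\[
\mathcal L^N(\tilde u)=\E\,\frac1N\sum_{i=1}^N\int_0^T\big|\tilde u(X^i_t,t)-(f,F)(X^i_t,t,\rho^N_t)\big|^2\di t .
\]
Solutions need not be unique. We therefore let $\mathcal S$ be the set of solutions of the MFSB and put
\[
\mathcal D(\tilde u)=\inf_{P\in\mathcal S}J(P,P^{\tilde u}).
\]
We call $\nu>0$ \emph{admissible} if for every $M$ there is a constant $C$ such that
\begin{equation}\label{eq:adm}
\mathcal D(\tilde u)\le C\Big(\mathcal L^N(\tilde u)+\frac1N\Big)^{\nu}\qquad\text{for all }N\ge1\text{ and }\|\tilde u\|_\infty\le M .
\end{equation}
The bound on $\tilde u$ can be enforced by clipping the output of the network.

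\subsection{Results}

\begin{theorem}[Error bound from the training loss]\label{thm:loss}
Let Assumption~\ref{ass:int} hold, with $T,\sigma,\rho_0,\rho_T,k,\Phi$ fixed.
\begin{enumerate}[label=(\alph*)]
\item For every $u_0$, the set $\mathcal S$ is nonempty, and $\mathcal D(\tilde u)\to0$ as $\mathcal L^N(\tilde u)+1/N\to0$, uniformly for $\tilde u$ in bounded sets.
\item For all $u_0$ in an open dense subset of $\B$, the set $\mathcal S$ is finite and every $\nu\in(0,1)$ is admissible.
\item If $\rho_0$ and $\rho_T$ have compact support, then for every $u_0$ some $\nu>0$ is admissible.
\end{enumerate}
\end{theorem}

The proof starts from an entropy bound that uses only the learned law. It shows that a small loss gives a small residual in the fixed-point equation of the MFSB. This equation is a compact perturbation of the identity. We prove that it is always $C^1$, and analytic for compact supports. The Sard--Smale theorem and the \L ojasiewicz inequality then convert the residual into a distance.

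The exceptional fields in (b) exist, and the exponent in (c) must depend on the data.

\begin{proposition}[No universal exponent]\label{prop:example}
For every integer $q\ge1$ there are data satisfying Assumption~\ref{ass:int}, with $d=2$ and compactly supported marginals, for which every admissible exponent is at most $1/(2q+1)$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The error caused by learned interactions is controlled by their mean-square error on every horizon. Without any monotonicity, it is also controlled by the finite-particle training loss, at a rate that is generically almost linear.

Several limitations remain. The constant in Theorem~\ref{thm:energy} is independent of the dimension but grows exponentially in $T$. Its gradient bound on the exact potentials, inherited from~\cite{IKL}, excludes Gaussian marginals, which Theorems~\ref{thm:entropy} and~\ref{thm:loss}(a,b) allow. The constants in \eqref{eq:adm} are not explicit, and we do not decide whether a given external field is generic. Time discretization and convergence of the alternating training scheme are not treated.

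\appendix
\section{Proofs}\label{app:proofs}

We use Girsanov's theorem in the following form~\cite[Chapter~7]{LS}, \cite{Leo12}. Suppose that under $P$ we have $X_0\sim\rho_0$ and $\di X_t=b_t\di t+\sigma\di W_t$ in the canonical filtration, with $\int_0^T|b_t|^2\di t<\infty$ almost surely. Then $P\ll\W$ and
\begin{equation}\label{eq:girs}
\log\frac{\di P}{\di\W}=\frac1{\sigma^2}\int_0^Tb_t\cdot\di X_t-\frac1{2\sigma^2}\int_0^T|b_t|^2\di t\qquad P\text{-a.s.}
\end{equation}
Two equivalent laws of this kind satisfy $H(P|\tilde P)=\frac1{2\sigma^2}\E_P\int_0^T|b_t-\tilde b_t|^2\di t$.

An \emph{endpoint sum} is a variable $D=a_0(X_0)+a_T(X_T)$ with real Borel $a_0,a_T$. Clipping both functions to $[-j,j]$ gives a bounded endpoint sum $D_j$, and
\begin{equation}\label{eq:clip}
D_j^+\uparrow D^+,\qquad D_j^-\uparrow D^- .
\end{equation}
Indeed, $D_j$ is the signed length of the part of the interval from $-a_T(X_T)$ to $a_0(X_0)$ that lies in $[-j,j]$. This truncation is taken from~\cite{BS}.

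\subsection{The Entropy Bound}

For a coefficient $u=(f,F)$, define
\[
G_u=\frac1{\sigma^2}\int_0^Tf(X_t,t)\cdot\di X_t-\int_0^T\Big(\frac{f\cdot f}{2\sigma^2}+F\Big)(X_t,t)\di t .
\]
Two bridges $P,\tilde P$ are equivalent, so on the canonical space we may set
\[
\zeta=Z-\tilde Z,\qquad\theta=\ee+\zeta,\qquad\alpha=\ee\cdot Z-\eg,\qquad\tilde\alpha=\ee\cdot\tilde Z-\eg .
\]
Let $\bar\E$ be the expectation under $\bar P=(P+\tilde P)/2$, and let $\|\cdot\|$ be the norm of $L^2(\bar P\otimes\mathrm dt)$. The two drifts differ by $\sigma\theta$, so $J(P,\tilde P)=\|\theta\|^2$. Substituting the two equations for $X$ into $G=G_u-G_{\tilde u}$ gives
\begin{equation}\label{eq:G}
G=\int_0^T\ee\cdot\di W_t+\int_0^T\big(\alpha+\tfrac12|\ee|^2\big)\di t
=\int_0^T\ee\cdot\di\tilde W_t+\int_0^T\big(\tilde\alpha-\tfrac12|\ee|^2\big)\di t .
\end{equation}

\begin{lemma}[Entropy identity]\label{lem:identity}
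We have $\log(\mathrm dP/\mathrm d\tilde P)=G+D$, where $D=(Y_T-\tilde Y_T)-(Y_0-\tilde Y_0)$ is an endpoint sum. If $G\in L^1(\bar P)$, then $J(P,\tilde P)=\E_PG-\E_{\tilde P}G<\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Inserting $b=f+\sigma Z$ into \eqref{eq:girs} and using \eqref{eq:fbsde} gives $\log(\mathrm dP/\mathrm d\W)=G_u+Y_T-Y_0$. This proves the first claim.

The negative part of $\log(\mathrm dP/\mathrm d\tilde P)$ is $P$-integrable, and its positive part is $\tilde P$-integrable. If $G\in L^1(\bar P)$, the same holds for $D$. The common marginals give $\E_PD_j=\E_{\tilde P}D_j$, so \eqref{eq:clip} yields $\E_PD=\E_{\tilde P}D$. The left side is above $-\infty$ and the right side is below $+\infty$. Both are therefore finite, and they cancel in $J=\E_P(G+D)-\E_{\tilde P}(G+D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
We may assume that the right side of \eqref{eq:entropy} is finite. Write $P=(1+s)\bar P$ and $\tilde P=(1-s)\bar P$ with $|s|<1$. By \eqref{eq:G} and Lemma~\ref{lem:identity},
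\begin{equation}\label{eq:J}
J=\bar\E\int_0^TI\di t<\infty,\qquad I=|\ee|^2+(1+s)\alpha-(1-s)\tilde\alpha .
\end{equation}
Also $J=\bar\E\big[2s\log\frac{1+s}{1-s}\big]\ge4\bar\E s^2$, so
\begin{equation}\label{eq:absorb}
\bar\E\int_0^T\Big(\frac{|\theta|^2}4+\frac{s^2}T\Big)\di t\le\frac J2 .
\end{equation}
Let $\alpha^*=\frac{1+s}2\alpha+\frac{1-s}2\tilde\alpha$. Since $\alpha-\tilde\alpha=\ee\cdot\theta-|\ee|^2$,
\[
I=s^2|\ee|^2+(1-s^2)\,\ee\cdot\theta+2s\alpha^*\le|\ee|^2+T|\alpha^*|^2+\frac{|\theta|^2}4+\frac{s^2}T .
\]
Hence $J\le2\|\ee\|^2+2T\|\alpha^*\|^2$. By convexity, $2|\alpha^*|^2\le(1+s)\alpha^2+(1-s)\tilde\alpha^2$, which gives \eqref{eq:entropy}. The second bound follows from $\alpha^2\le2\sigma^{-2}\varepsilon_f^2|Z|^2+2\varepsilon_F^2$ and its analogue for $\tilde\alpha$.
\end{proof}

\subsection{The Total Energy Bound}

Here Assumptions~\ref{ass:cons} and~\ref{ass:reg} hold, $\delta<\infty$, and $C$ depends only on $T,\sigma,L_f,L_F,C_Z$. The quantities $\zeta,\theta,\alpha,\tilde\alpha$ are now functions of $(x,t)$, and $\zeta=\sigma\nabla w$.

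\begin{lemma}[Smoothing of the exact drift]\label{lem:smooth}
The drift $b=f+\sigma Z$ satisfies $\Lambda\coloneqq\int_0^T\Lip b(\cdot,t)\di t\le C$. The same holds for $-f+\sigma\widehat Z$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Put $\tau=\min\{T,1/L_f,(4\pi\sigma C_Z)^{-2}\}$ and $K_0=L_F+L_fC_Z$. Let $S_{t,r}$ be the transition operators of $\di\xi=f\di t+\sigma\di W$. For bounded Borel $\varphi$ and $0<r-t\le\tau$,
\begin{equation}\label{eq:semi}
\Lip(S_{t,r}\varphi)\le\frac{2\|\varphi\|_\infty}{\sigma\sqrt{r-t}} .
\end{equation}
To see this, start $\xi$ from $x$ at time $t$ and add the affine path from $x'-x$ at time $t$ to $0$ at time $r$. The new process starts from $x'$ and ends at $\xi_r$. Its drift differs from $f$ by at most $2|x-x'|/(r-t)$. Girsanov's theorem and Pinsker's inequality give \eqref{eq:semi}.

Fix $h\ne0$, and let $v=(Y(\cdot+h,\cdot)-Y)/|h|$ and $n(t)=\|\nabla v(\cdot,t)\|_\infty$. Then $|v|\le C_Z$ and $n\le2C_Z/|h|$. Subtracting \eqref{eq:hjb} from its translate gives
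\[
\big|\partial_tv+f\cdot\nabla v+\tfrac{\sigma^2}2\Delta v\big|\le K_0+\sigma^2C_Z\,n(t).
\]
For $0<t<t_1\le T$ with $t_1-t\le\tau$, Duhamel's formula and \eqref{eq:semi} yield
\[
n(t)\le\frac{2C_Z}{\sigma\sqrt{t_1-t}}+\int_t^{t_1}\frac{2\big(K_0+\sigma^2C_Z\,n(r)\big)}{\sigma\sqrt{r-t}}\di r .
\]
For fixed $t_1$, let $n_*<\infty$ be the supremum of $\sqrt{t_1-t}\,n(t)$ over these $t$. Then
\[
n_*\le\frac{2C_Z+4K_0\tau}\sigma+2\pi\sigma C_Z\sqrt\tau\,n_* ,
\]
and the last term is at most $n_*/2$. The resulting bound on $n_*$ does not depend on $h$. Taking $t_1=\min\{t+\tau,T\}$ gives
\[
\Lip\nabla Y(\cdot,t)\le\frac{4C_Z+8K_0\tau}{\sigma\sqrt{\min\{\tau,T-t\}}},
\]
which is integrable in $t$. In reversed time, $\widehat Y$ solves \eqref{eq:hjb} with $(-f,\widehat F)$ in place of $(f,F)$, so the same proof applies.
\end{proof}

\begin{lemma}[Trajectories and controls]\label{lem:XZ}
We have $\|\zeta\|+\|\alpha\|\le C\delta$ and
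\[
\E\sup_t|\Delta X_t|^2+\E\int_0^T|\Delta Z_t|^2\di t\le C\delta^2 .
\]
The last bound also holds for $\Delta\widehat X$ and $\Delta\widehat Z$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:XZ}]
Since $|Z|\le\sigma C_Z$, we have $\|\alpha\|\le C\delta$. By finite energy, $\tilde\alpha\in L^1(\tilde P\otimes\mathrm dt)$, so \eqref{eq:J} holds. This time we write
\[
I=s|\ee|^2+(1-s)\,\ee\cdot\theta+2s\alpha\le3|\ee|^2+T\alpha^2+\frac{|\theta|^2}4+\frac{s^2}T .
\]
By \eqref{eq:absorb}, $\|\theta\|^2=J\le6\|\ee\|^2+2T\|\alpha\|^2\le C\delta^2$. Hence $\|\zeta\|\le C\delta$.

The drift of $\tilde X$ is $b-\sigma\theta$. Gr\"onwall's lemma gives
\[
\sup_t|\Delta X_t|\le\sigma e^\Lambda\int_0^T|\theta(\tilde X_t,t)|\di t ,
\]
which proves the bound on $\Delta X$.

Let $U_t=Y(X_t,t)-Y(\tilde X_t,t)$ and $V_t=Z(X_t,t)-Z(\tilde X_t,t)$. Then $U_0=0$ and $|U_t|\le C_Z|\Delta X_t|$. By \eqref{eq:hjb}, the drift of $Y(\tilde X_t,t)$ is $(\frac12|Z|^2+F-Z\cdot\theta)(\tilde X_t,t)$. Hence $\di U_t=\gamma_t\di t+V_t\cdot\di W_t$, where
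\[
|\gamma_t|\le\sigma C_Z\big(|V_t|+|\theta(\tilde X_t,t)|\big)+L_F|\Delta X_t| .
\]
It\^o's formula and Young's inequality give
\[
\E\int_0^T|V_t|^2\di t=\E U_T^2-2\E\int_0^TU_t\gamma_t\di t\le\frac12\E\int_0^T|V_t|^2\di t+C\delta^2 .
\]
As $V$ is bounded and $\Delta Z_t=V_t+\zeta(\tilde X_t,t)$, the bound on $\Delta Z$ follows.

The backward drifts differ by $\sigma\widehat\theta$, where $\widehat\theta=\widehat Z-\tilde{\widehat Z}-\ee$. Relative entropy is invariant under time reversal, and both reversed laws start from $\rho_T$. Thus $\|\widehat\theta\|^2=J\le C\delta^2$, and the two preceding paragraphs apply in reversed time.
\end{proof}

\begin{lemma}[Potentials]\label{lem:Y}
Let $\varepsilon_f<\infty$ and $\delta_1^2=(1+\varepsilon_f^2)\delta^2$. For every $t_0\in[0,T]$ and $c\in\R$,
\[
\sup_t\int(w(\cdot,t)-c)^2\di\bar\rho_t\le2\int(w(\cdot,t_0)-c)^2\di\rho_{t_0}+C\delta_1^2 .
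\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
Assume that the right side is finite, and write $w_t=w(X_t,t)-c$ on the canonical space. Subtracting the two equations for the potentials and using $\di\tilde W_t=\di W_t+\theta\di t$ gives
\begin{equation}\label{eq:w}
\di w_t=\big(\tfrac12|\zeta|^2-\tilde\alpha\big)\di t+\zeta\cdot\di W_t=\big(-\tfrac12|\zeta|^2-\alpha\big)\di t+\zeta\cdot\di\tilde W_t .
\end{equation}
Since $\tilde\alpha=\alpha-\ee\cdot\zeta$, Lemma~\ref{lem:XZ} gives $\|\zeta\|+\|\alpha\|+\|\tilde\alpha\|\le C\delta_1$. The increments of $w_t$ are therefore bounded in $L^1$ under both laws. It follows that $w_0\in L^1(\rho_0)$, and then that $\sup_t\bar\E|w_t|<\infty$.

For $j\ge1$, define
\[
\phi(r)=\int_0^r\min\{|z|,j\}\di z,\qquad\psi=|\phi|,\qquad S=\sup_t\bar\E\psi(w_t)<\infty .
\]
Both functions are $C^1$ and piecewise $C^2$, with $|\phi''|,|\psi''|\le1$ and $\phi'=|\psi'|\le\min\{j,\sqrt{2\psi}\}$. By the Cauchy--Schwarz inequality,
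\[
R\coloneqq\|\zeta\|^2+2\bar\E\int_0^T\phi'(w_t)\big(|\alpha|+|\tilde\alpha|\big)\di t\le C\delta_1^2+C\delta_1\sqrt S .
\]
The variable $\phi(w_T)-\phi(w_0)$ has the same expectation under $P$ and $\tilde P$. Expand both expectations by It\^o's formula and subtract. The terms $\frac12|\zeta|^2$ in \eqref{eq:w} have opposite signs, so they add, and we obtain
\[
\bar\E\int_0^T\phi'(w_t)|\zeta|^2\di t\le R .
\]
It\^o's formula for $\psi(w_t)$ now shows that each of $\E_P\psi(w_t)$ and $\E_{\tilde P}\psi(w_t)$ varies by at most $2R$ on $[0,T]$. The two agree at $t=0$. Hence
\[
S\le\E_P\psi(w_{t_0})+4R\le\E_P\psi(w_{t_0})+\tfrac12S+C\delta_1^2 .
\]
Absorb $S/2$ and let $j\to\infty$, so that $\psi(r)\uparrow r^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Part (a) is Lemma~\ref{lem:XZ}.

For (b), note that $|\Delta Y_t|\le C_Z|\Delta X_t|+|w(\tilde X_t,t)|$. Lemma~\ref{lem:Y} with $t_0=c=0$ thus gives $\Ef\le C(\delta_1^2+\kappa^2)$. By the factorization, $\widehat Y-\tilde{\widehat Y}=\log(\rho_t/\tilde\rho_t)-w$, so for $\Eb$ it remains to bound the logarithm. The function $(1+r)\log^2r$ is convex, since its second derivative is $2r^{-2}\big((r-1)\log r+r+1\big)$. Jensen's inequality under $\tilde P$, conditionally on $X_t$, and Lemma~\ref{lem:identity} give
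\[
\int\log^2\frac{\rho_t}{\tilde\rho_t}\di\bar\rho_t\le\bar\E\log^2\frac{\di P}{\di\tilde P}\le2\bar\E G^2+2\bar\E\big|w(X_T,T)-w(X_0,0)\big|^2 .
\]
By \eqref{eq:G}, $\bar\E G^2\le C\delta_1^2$. The last term is at most $C(\delta_1^2+\kappa^2)$ by Lemma~\ref{lem:Y}. This proves (b).

For (c), we first propagate the Poincar\'e inequality. By Lemma~\ref{lem:smooth}, the equation for $X$ can be solved path by path. Its solution $X_t=\Theta_t(X_0,W)$ satisfies
\[
|\Theta_t(x,\omega)-\Theta_t(x',\omega')|\le e^\Lambda\big(|x-x'|+\sigma\|\omega-\omega'\|_\infty\big).
\]
A piecewise linear interpolation of $W$ is a $\sqrt T$-Lipschitz function, in the supremum norm, of a standard Gaussian vector independent of $X_0$. Tensorize the Poincar\'e inequalities of $\rho_0$ and of this vector, and let the mesh tend to zero. This gives
\[
\Var_{\rho_t}\varphi\le e^{2\Lambda}(C_P+\sigma^2T)\int|\nabla\varphi|^2\di\rho_t\qquad(\varphi\in C^1_b).
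\]
By the usual truncation, every $C^1$ function with gradient in $L^2(\rho_t)$ lies in $L^2(\rho_t)$ and satisfies this inequality.

Since $\|\sigma\nabla w\|\le C\delta$, there is $t_0\in(0,T)$ with $\Var_{\rho_{t_0}}w(\cdot,t_0)\le C(1+C_P)\delta^2$. Apply Lemma~\ref{lem:Y} with $c=\int w(\cdot,t_0)\di\rho_{t_0}$. It gives $w(\cdot,0)\in L^2(\rho_0)$ and $\Var_{\rho_0}w(\cdot,0)\le C(1+C_P)\delta_1^2$. Under the stated normalization this variance is $\kappa^2$, so (c) follows from (b).
\end{proof}

\subsection{The Bound from the Training Loss}

Here Assumption~\ref{ass:int} holds. Constants may depend on all the data, on the exponents in use, and on a bound for the supremum norms of the coefficients involved.

Write $\langle\xi\rangle=\E_Q[\xi\,|\,X_0,X_T]$. Under $Q$, in the filtration enlarged by $X_T$,
\begin{equation}\label{eq:bb}
\di X_t=\mathsf d_t\di t+\sigma\di B_t,\qquad\mathsf d_t=\frac{X_T-X_0}T-\frac{\sigma B^\circ_t}{T-t}.
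\end{equation}
Here $B$ is a Brownian motion and $B^\circ$ is a standard Brownian bridge, both independent of the endpoints. We have $\|B^\circ_t\|_{L^p}\le C\sqrt{p(T-t)}$ with $C$ independent of $p\ge1$. By Minkowski's inequality, $\int_0^T|B_t^\circ|/(T-t)\di t$ has $L^p$ norm at most $C\sqrt p$, and so has all exponential moments. Stochastic integrals of bounded processes against $B$ are sub-Gaussian. Therefore, for each $\lambda>0$ and for real or complex bounded $u$,
\begin{equation}\label{eq:exp}
\big\langle e^{\lambda|G_u|}\big\rangle\le e^{C(1+|X_T-X_0|)} .
\end{equation}

\begin{lemma}[Bridges for bounded coefficients]\label{lem:exist}
Each $u\in\B$ has a unique bridge, and it has the form
\begin{equation}\label{eq:dens}
\frac{\di P^u}{\di Q}=\exp\Big(a_0(X_0)+a_T(X_T)-\frac{|X_T-X_0|^2}{2\sigma^2T}+G_u\Big).
\end{equation}
Let $Q^u$ be the mixture of Brownian bridges with the same joint endpoint law as $P^u$. For $1\le r<r'$,
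\begin{equation}\label{eq:comp}
\|\xi\|_{L^r(P^u)}\le C\|\xi\|_{L^{r'}(Q^u)},\qquad\|\xi\|_{L^r(Q^u)}\le C\|\xi\|_{L^{r'}(P^u)} .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
By \eqref{eq:exp} and Jensen's inequality, $|\log\langle e^{G_u}\rangle|\le C(1+|X_T-X_0|)$. The endpoint cost
\[
c=\frac{|X_T-X_0|^2}{2\sigma^2T}-\log\langle e^{G_u}\rangle
\]
is thus bounded below and lies in $L^1(\rho_0\otimes\rho_T)$. For such a cost there are $a_0\in L^1(\rho_0)$ and $a_T\in L^1(\rho_T)$, unique up to opposite constants, for which $e^{a_0+a_T-c}\rho_0\otimes\rho_T$ has marginals $\rho_0,\rho_T$~\cite[Theorem~4.2]{Nutz}. Define $P^u$ by \eqref{eq:dens}.

Let $R^f$ be the law of the diffusion with drift $f$ started from $\rho_0$. By \eqref{eq:Q},
\[
\log\frac{\di P^u}{\di R^f}=a_0(X_0)+(a_T+\log\rho_T)(X_T)-\int_0^TF\di t+\text{const},
\]
so $H(P^u|R^f)<\infty$. By Girsanov's theorem under finite entropy~\cite{Leo12}, $X$ has drift $f+\sigma Z$ under $P^u$ for some $Z$ of finite energy, and the left side equals $\int_0^TZ\cdot\di W+\frac12\int_0^T|Z|^2\di t$. Hence $P^u$ is a bridge, with $Y_0=-a_0(X_0)$. It is unique by Theorem~\ref{thm:entropy}.

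Finally, $\mathrm dP^u/\mathrm dQ^u=e^{G_u}/\langle e^{G_u}\rangle$. By \eqref{eq:exp} and the exponential moments of the marginals, each positive or negative power of this density has $Q^u$-expectation at most $C$. H\"older's inequality gives \eqref{eq:comp}.
\end{proof}

\begin{lemma}[One-sided entropy bound]\label{lem:one}
For $u,v\in\B$ and $\eta\in(0,1)$,
\[
J(P^u,P^v)\le C\|u-v\|_\infty^2,\qquad J(P^u,P^v)\le C\Big(\E_{P^v}\int_0^T|u-v|^2(X_t,t)\di t\Big)^\eta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $G=G_u-G_v$, $p=\mathrm dP^u/\mathrm dP^v$ and $h_t=|u-v|(X_t,t)$. The product $(p-1)(G-\frac12\log p)$ is positive only when $p$ lies between $1$ and $e^{2G}$. It is therefore at most $G(e^{2G}-1)\le2G^2e^{2|G|}$. By Lemma~\ref{lem:identity}, its $P^v$-expectation is $J/2$. Thus
\[
J\le4\E_{P^v}\big[G^2e^{2|G|}\big].
\]
Choose $2<r_1<r_2<r=2/\eta$. By \eqref{eq:exp}, \eqref{eq:comp} and H\"older's inequality, $J\le C\|G\|^2_{L^{r_1}(Q^v)}$.

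The decomposition \eqref{eq:bb} remains valid under $Q^v$, and $\|\mathsf d_t\|_{L^{r'}(Q^v)}\le C(T-t)^{-1/2}$ for each $r'<\infty$. The Burkholder--Davis--Gundy, Minkowski and H\"older inequalities give
\[
\|G\|_{L^{r_1}(Q^v)}\le C\|h\|_{L^{r_1}(Q^v\otimes\mathrm dt)}+C\int_0^T\frac{\|h_t\|_{L^{r_2}(Q^v)}}{\sqrt{T-t}}\di t\le C\|h\|_{L^{r_2}(Q^v\otimes\mathrm dt)},
\]
where the last step uses $r_2>2$. By \eqref{eq:comp}, $J\le C\|h\|^2_{L^r(P^v\otimes\mathrm dt)}$. This gives the first bound, and the second follows from $h^r\le Ch^2$.
\end{proof}

Define
\[
\mathsf m(u)(x,t)=\E_{P^u}k(x,X_t),\qquad\Gamma(u)(x,t)=\Phi\big(x,t,\mathsf m(u)(x,t)\big),\qquad\Xi(u)=u-\Gamma(u).
\]
By uniqueness of bridges, $\mathcal S=\{P^u:u\in\Sigma\}$, where $\Sigma=\Xi^{-1}(u_0)$.

\begin{lemma}[Regularity of the fixed-point map]\label{lem:reg}
The map $\Gamma:\B\to\B$ has bounded range, sends bounded sets to relatively compact sets, and is $C^1$. If $\rho_0,\rho_T$ have compact support, it is real analytic.
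\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By Cauchy's estimates, composition with $\Phi$ is bounded and analytic on a uniform neighborhood of the set of $K$-valued Borel functions. It therefore suffices to treat $\mathsf m$, and we may take $k$ scalar.

\emph{Compactness.} The laws $Q^u$ form a tight family. By \eqref{eq:comp}, so do the laws $P^u$ for $u$ in a bounded set. The functionals $k(x,X_t)$ are uniformly bounded and uniformly Lipschitz on path space. Hence $\mathsf m(u_j)$ converges uniformly whenever $P^{u_j}$ converges weakly.

\emph{Differentiability.} Fix $u=(f,F)$ and put $P=P^u$. Let $\mathcal V$ be the closure in $L^2(P)$ of the endpoint sums with bounded $a_0,a_T$, and let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. For $h=(h^f,h^F)\in\B$, put
\[
\dot Gh=\frac1{\sigma^2}\int_0^Th^f\cdot(\mathrm dX_t-f\di t)-\int_0^Th^F\di t .
\]
By finite energy, $\dot G:\B\to L^2(P)$ is bounded. We claim that, as $v,v'\to u$,
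\begin{equation}\label{eq:strict}
\sup_{x,t}\Big|\big(\mathsf m(v)-\mathsf m(v')\big)(x,t)-\E_P\big[k(x,X_t)\,\Pi\dot G(v-v')\big]\Big|=o(\|v-v'\|_\infty).
\end{equation}
This is strict differentiability at $u$, and strict differentiability at every point implies that $\mathsf m$ is $C^1$.

Take $v_j\ne v_j'$ tending to $u$, and arbitrary points $(x_j,t_j)$. It suffices to verify \eqref{eq:strict} along a subsequence. Let $p_j,p_j'$ be the densities of $P^{v_j},P^{v_j'}$ with respect to $P$, and set
\[
\epsilon_j=\|v_j-v_j'\|_\infty,\qquad\xi_j=\frac{\log(p_j/p_j')}{\epsilon_j},\qquad\chi_j=\frac{\dot G(v_j-v_j')}{\epsilon_j},\qquad\varphi_j=k(x_j,X_{t_j}).
\]
Let $l_j$ be the logarithmic mean of $p_j$ and $p_j'$. It lies between them and satisfies $p_j-p_j'=\epsilon_jl_j\xi_j$. By Lemma~\ref{lem:one} and Pinsker's inequality, $l_j\to1$ in $L^1(P)$, and
\[
\E_P[l_j\xi_j^2]=\epsilon_j^{-2}J(P^{v_j},P^{v_j'})\le C .
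\]
Pass to a subsequence along which $l_j\to1$ almost surely, and $\sqrt{l_j}\,\xi_j\rightharpoonup\xi$ and $\chi_j\rightharpoonup\chi$ in $L^2(P)$. By the Arzel\`a--Ascoli theorem, we may also assume that $\varphi_j\to\varphi$ pointwise. Then $\sqrt{l_j}\,\varphi_j\to\varphi$ in $L^2(P)$, so
\[
\epsilon_j^{-1}\E_P[\varphi_j(p_j-p_j')]\to\E_P[\varphi\xi],\qquad\E_P[\varphi_j\Pi\chi_j]\to\E_P[\varphi\,\Pi\chi].
\]
It remains to show that $\xi=\Pi\chi$. The first limit also holds with $\varphi_j$ replaced by a fixed bounded function of $X_0$ or of $X_T$. Its left side then vanishes, so $\xi\perp\mathcal V$.

We now show that $\xi-\chi\in\mathcal V$. Since $G_v$ is quadratic in $v$, \eqref{eq:dens} shows that $\xi_j-\chi_j$ is an endpoint sum plus a term that tends to zero uniformly. By Egorov's theorem, $l_j\to1$ uniformly on events of probability arbitrarily close to one. On each such event, $\xi_j-\chi_j\rightharpoonup\xi-\chi$ in $L^2$. Mazur's lemma and a diagonal argument give endpoint sums $D^{(i)}$ that converge almost surely to $\xi-\chi$.

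Such a limit is again an endpoint sum (cf.~\cite{RT}). Indeed, $P$ is equivalent to $Q$, so $D^{(i)}(x,y)$ converges $\rho_0\otimes\rho_T$-almost everywhere. By Fubini's theorem we can choose $(x_0,y_0)$ so that every term on the right of
\[
D^{(i)}(x,y)=D^{(i)}(x,y_0)+D^{(i)}(x_0,y)-D^{(i)}(x_0,y_0)
\]
converges almost everywhere. Thus $\xi-\chi$ is an endpoint sum in $L^2(P)$. It lies in $\mathcal V$ by \eqref{eq:clip} and dominated convergence. This proves \eqref{eq:strict}.

\emph{Analyticity.} Suppose that the supports are compact. The cost $c$ in Lemma~\ref{lem:exist} is then bounded. So are $a_0$ and $a_T$, because $e^{-a_0}=\int e^{a_T-c}\di\rho_T$, and symmetrically for $a_T$.

Let $\mathcal Z(a_0,a_T,u)$ be the right side of \eqref{eq:dens}, defined on the complexification of $L^\infty(\rho_0)\times L^\infty(\rho_T)\times\B$. View it as a map into the Banach space with norm $\operatorname{ess\,sup}\langle|\cdot|\rangle$. By \eqref{eq:exp} and the inequality $|z|^j/j!\le2^{-j}e^{2|z|}$, its exponential series is a series of continuous polynomials that converges uniformly on bounded sets. Hence $\mathcal Z$ is holomorphic.

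For real arguments, normalize $\int a_0\di\rho_0=0$. The marginal constraints say that
\[
\big(\E_Q[\mathcal Z|X_0]-1,\ \E_Q[\mathcal Z|X_T]-1\big)=0 .
\]
The left side is analytic, with values in the space of pairs of bounded functions with equal means. At a solution, its derivative in $(a_0,a_T)$ is
\[
(\dot a_0,\dot a_T)\mapsto(\dot a_0+A\dot a_T,\ A^*\dot a_0+\dot a_T),
\]
where $A$ and $A^*$ are the conditional expectations under $P^u$ given $X_0$ and given $X_T$. The endpoint density of $P^u$ with respect to $\rho_0\otimes\rho_T$ is bounded away from zero. Hence $AA^*$ is a strict contraction on bounded mean-zero functions in the oscillation norm. Eliminating $\dot a_T$ shows that the derivative is invertible. By the analytic implicit function theorem and uniqueness, $(a_0,a_T)$ is analytic in $u$. So is $\mathsf m(u)(x,t)=\E_Q[\mathcal Z\,k(x,X_t)]$.
\end{proof}

\begin{lemma}[From residual to distance]\label{lem:res}
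The set $\Sigma$ is nonempty and compact, and $\Xi(v_j)\to u_0$ implies $\dist(v_j,\Sigma)\to0$. For $u_0$ in an open dense set, $\Sigma$ is finite and
\begin{equation}\label{eq:res}
\dist(v,\Sigma)\le C\|\Xi(v)-u_0\|_\infty^\beta\qquad\text{for $v$ in bounded sets}
\end{equation}
holds with $\beta=1$. For compactly supported marginals and any $u_0$, \eqref{eq:res} holds with some $\beta\in(0,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
By Lemma~\ref{lem:reg} and Schauder's theorem, $u_0+\Gamma$ has a fixed point. If $\Xi(v_j)$ converges, then $v_j$ is bounded, so $\Gamma(v_j)$ and $v_j$ converge along a subsequence. Thus $\Xi$ is proper, which proves the first sentence. It also shows that the residual is bounded away from zero outside any neighborhood of $\Sigma$. By a finite covering, it suffices to prove \eqref{eq:res} near each $u_*\in\Sigma$.

The derivative of a compact map is compact, so $\Xi'$ is everywhere Fredholm of index zero. The regular values of a proper $C^1$ Fredholm map of index zero between Banach spaces form an open dense set~\cite{Smale}; see~\cite{Quinn} for nonseparable spaces. If $u_0$ is a regular value, then $\Xi$ is a local diffeomorphism at each $u_*\in\Sigma$. Hence $\Sigma$ is finite and \eqref{eq:res} holds with $\beta=1$.

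Now let $\Xi$ be analytic. Choose an operator $L$ with finite-dimensional range $E$ such that $\Xi'(u_*)+L$ is invertible. The map $v\mapsto\Xi(v)-u_0+L(v-u_*)$ has a Lipschitz analytic local inverse $\Upsilon$ with $\Upsilon(0)=u_*$. For small $z\in E$, put
\[
\psi(z)=\Xi(\Upsilon(z))-u_0=z-L(\Upsilon(z)-u_*)\in E .
\]
This is an analytic map in finite dimensions with $\psi(0)=0$, and $\Upsilon$ sends its zeros into $\Sigma$. By the \L ojasiewicz inequality~\cite{Loj}, there is $\beta\in(0,1]$ such that $\dist(z,\psi^{-1}(0))\le C\|\psi(z)\|_\infty^\beta$ near $0$.

Given $v$ near $u_*$, let $r=\Xi(v)-u_0$ and $z=L(v-u_*)$. Then $v=\Upsilon(z+r)$. Hence $\|v-\Upsilon(z)\|_\infty\le C\|r\|_\infty$, and therefore $\|\psi(z)\|_\infty\le C\|r\|_\infty$. We conclude that
\[
\dist(v,\Sigma)\le C\|r\|_\infty+C\dist(z,\psi^{-1}(0))\le C\|r\|_\infty^\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
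Let $v=u_0+\Gamma(\tilde u)$ be the exact interaction evaluated at the learned marginals, and put
\[
\mathcal L=\E_{P^{\tilde u}}\int_0^T|v-\tilde u|^2(X_t,t)\di t .
\]
Given $X^1$, the variables $k(X^1_t,X^j_t)-\mathsf m(\tilde u)(X^1_t,t)$ are independent and centered for $j\ne1$, and constant for $j=1$. They are thus orthogonal, and their average has second moment at most $(\operatorname{diam}K)^2/N$. Since $\Phi$ is Lipschitz on $K$,
\begin{equation}\label{eq:N}
\big|\sqrt{\mathcal L^N(\tilde u)}-\sqrt{\mathcal L}\big|\le CN^{-1/2}.
\end{equation}
Fix $\eta\in(0,1)$. By Pinsker's inequality and Lemma~\ref{lem:one},
\[
\|\Xi(v)-u_0\|_\infty^2=\|\Gamma(\tilde u)-\Gamma(v)\|_\infty^2\le CJ(P^v,P^{\tilde u})\le C\mathcal L^\eta .
\]
Apply Lemma~\ref{lem:one} again, to $\tilde u$ and a point of $\Sigma$ nearest to $v$. This gives
\[
\mathcal D(\tilde u)\le C\big(\mathcal L+\dist(v,\Sigma)^2\big)^\eta .
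\]
Part (a) follows from \eqref{eq:N} and Lemma~\ref{lem:res}. When \eqref{eq:res} holds, we obtain $\mathcal D(\tilde u)\le C\mathcal L^{\beta\eta^2}$, because $\mathcal L$ is bounded. By \eqref{eq:N}, every $\nu<\beta$ is then admissible. This proves (b) and (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $T=2\pi$, $\sigma=1$, $u_0=0$ and $F=0$, and let $\rho_0=\rho_T$ be uniform on $[-1,1]^2$. The bridge $P^0$ for the zero coefficient is a mixture of Brownian bridges with endpoints in the square. By uniqueness it is invariant under $X\mapsto-X$. Its coordinates therefore satisfy
\[
\E_{P^0}\sin X_{t,i}=0,\qquad c_i(t)\coloneqq\E_{P^0}\cos X_{t,i}\ge e^{-T/8}\cos1 .
\]

Consider a bounded drift $f(t)$ that does not depend on $x$, with time average $\bar f$. Its bridge is the translate of $P^0$ by $m(t)=\int_0^t(f(r)-\bar f)\di r$. Indeed, $m(0)=m(T)=0$, so the translate has the right marginals and is equivalent to $Q$ by the Cameron--Martin theorem. Moreover, if $(X,Y,Z)$ solves \eqref{eq:fbsde} for the zero coefficient, then $(X+m,\ Y-\bar f\cdot X+\frac12|\bar f|^2t,\ Z-\bar f)$ solves it for $(f,0)$.

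Let $k(x,y)=(\sin y_1,\sin y_2)$, and let $p$ be the Taylor polynomial of $\arcsin$ of degree $2q-1$. Let the drift component of $\Phi(x,t,z)$ be
\[
\Big(-p\big(z_2/c_2(t)\big)+\big(z_1/c_1(t)\big)^{2q+1},\ \ p\big(z_1/c_1(t)\big)\Big).
\]
Assumption~\ref{ass:int} holds. On the translate of $P^0$ by $m$, the interaction drift equals $V(m(t))$, where
\[
V(m)=\big(-p(\sin m_2)+\sin^{2q+1}m_1,\ p(\sin m_1)\big)=(-m_2,m_1)+O(|m|^{2q+1}).
\]
Every solution of the MFSB is thus a translate of $P^0$ with $m'=V(m)-\bar f$ and $m(0)=m(T)=0$. The planar field $V-\bar f$ has divergence $(2q+1)\sin^{2q}m_1\cos m_1$, which is positive almost everywhere in the strip $|m_1|<\pi/2$. By Bendixson's criterion, the strip contains no nonconstant closed orbit. So either $m\equiv0$, or $|m_1(t)|=\pi/2$ for some $t$.

For small $\epsilon>0$, put $\tilde m(t)=\epsilon(\cos t-1,\sin t)$, $\tilde f=(-\tilde m_2,\tilde m_1)$ and $\tilde F=0$. The learned bridge is the translate of $P^0$ by $\tilde m$. Hence
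\[
\mathcal L=\int_0^T|V(\tilde m)-\tilde f|^2\di t\le C\epsilon^{4q+2}.
\]
By \eqref{eq:N}, also $\mathcal L^N(\tilde u)+1/N\le C\epsilon^{4q+2}$ when $N\ge\epsilon^{-4q-2}$.

The expectations of $\sin X_{t,1}$ under a solution and under the learned bridge differ by $c_1(t)\,|\sin m_1(t)-\sin\tilde m_1(t)|$. If $m\equiv0$, this equals $c_1(\pi)\sin2\epsilon$ at $t=\pi$. Otherwise it is at least $c_1(t)(1-2\epsilon)$ at some $t$. Pinsker's inequality gives $\mathcal D(\tilde u)\ge\epsilon^2/C$. Letting $\epsilon\to0$ in \eqref{eq:adm} yields $\nu\le1/(2q+1)$.
\end{proof}

\end{document}
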